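# TECHNICAL REPORT

Claude

*Autonomous unpublished manuscript*

# UNLABELED SENSING: EXPLICIT SAMPLING SETTINGS WITH THE FEWEST SAMPLES

## ABSTRACT

Sample values sometimes reach us with no record of where each one was taken, and the sampling setting must then be designed so that the values alone identify the signal. Elhami et al. [1] proposed exponentially spaced sampling vectors in the plane and showed that $N\ge4$ of them separate signals of equal norm. This report extends the guarantee to every dimension $K$, with no condition on the norms. We treat polynomials, periodic bandlimited signals, and more generally spaces of rational functions over $\mathbb Q$ that contain the constants and have no pole at zero. For these we give a closed-form perturbation of the points $2^{-i}$ at which any $2K-1$ noiseless unlabeled samples determine the signal. No sampling matrix does this with fewer rows. The points are rational and have polynomial bit length. To our knowledge, earlier designs with $2K-1$ or $2K$ samples in general dimension were random, irrational, or of size superexponential in $K$. We also give a deterministic polynomial-time algorithm for complete, noiseless, rational data. For the unmodified planar setting of [1], we remove the equal-norm assumption and reduce the noise amplification bound from order $2^N$ to an absolute constant.

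## 1. UNIQUE SOLUTION OF A PERTURBED EXPONENTIALLY-SPACED SETTING IN ANY DIMENSION

We study the model
$$\boldsymbol y=\boldsymbol{S\Phi x}+\boldsymbol\epsilon,\tag{1}$$
where $\boldsymbol\Phi$ is a known $N\times K$ matrix and $\boldsymbol S$ is an unknown *selection matrix*, made of distinct rows of the identity in any order. When all samples are kept, $\boldsymbol S$ is a permutation matrix $\boldsymbol P$.

Let $K\ge2$, $d=K-1$ and $2K-1\le N\le n$. The *length* of a polynomial is the sum of the absolute values of its coefficients. Fix linearly independent $q_0,\dots,q_d\in\mathbb Z[t]$ of degree at most $n$ and length at most $2^n$, with $q_0(0)\neq0$. Define
$$t_i=2^{-i}(1+\eta)^i\,\frac{i+\eta^{D}}{i+\eta^{D^2}},\qquad D=8n^3,\quad \eta=2^{-D},\tag{2}$$
$$\Phi_{il}=q_l(t_i)/q_0(t_i),\qquad 1\le i\le N,\quad 0\le l\le d.\tag{3}$$
Each $t_i$ is a rational number of $O(n^9)$ bits. The two main examples allow $n=N$.

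- The choice $q_l=t^l$ samples the polynomials of degree less than $K$.
- For $K=2m+1$, take $q_0=(1+t^2)^m$ and the real and imaginary parts of $(1+\mathrm jt)^{m+l}(1-\mathrm jt)^{m-l}$, $1\le l\le m$, where $\mathrm j^2=-1$. This samples the trigonometric polynomials of degree at most $m$ at the angles $2\arctan t_i$. As in [1], all sampling vectors have the same norm.

The perturbation in (2) cannot be dropped. If $f$ is a quadratic with $f(1)=f(2^{-N})$, then $f(t)$ and $f(2t)$ have the same unordered values at $2^{-1},\dots,2^{-N}$.

**Theorem 1.** *The matrix $\boldsymbol\Phi$ in (3) is well defined. If $\boldsymbol S,\boldsymbol S'$ are selection matrices with $2K-1$ rows and $\boldsymbol x,\boldsymbol x'\in\mathbb R^K$ satisfy $\boldsymbol{S\Phi x}=\boldsymbol S'\boldsymbol{\Phi x}'$, then $\boldsymbol x=\boldsymbol x'$. Conversely, no real matrix with fewer than $2K-1$ rows determines every $\boldsymbol x\in\mathbb R^K$ from its unordered samples.*

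*Proof.* Let $\tau,Y,Z$ be indeterminates, and let $\widehat{\boldsymbol\Phi}$ be the matrix (3) at the formal points
$$\hat t_i=c_i\tau^i,\qquad c_i=\frac{i+Y}{i+Z}.\tag{4}$$
These become (2) at
$$(\tau,Y,Z)=\big((1+\eta)/2,\ \eta^D,\ \eta^{D^2}\big).\tag{5}$$
The system $\boldsymbol{S\Phi x}=\boldsymbol S'\boldsymbol{\Phi x}'$ has rational coefficients, so it suffices to treat its rational solutions. By Lemma 1 below, it then suffices to prove the claim for $\widehat{\boldsymbol\Phi}$, with $\boldsymbol x,\boldsymbol x'$ over $\mathbb Q(\tau,Y,Z)$.

The functions $q_l/q_0$ span a $K$-dimensional subspace of $\mathbb Q[[t]]$ that contains $1$. By elimination it has a basis $1,\psi_1,\dots,\psi_d$ with $\psi_l=t^{o_l}(1+O(t))$ and $0<o_1<\dots<o_d$. Put $\Psi_{il}=\psi_l(\hat t_i)$. After this change of basis over $\mathbb Q$,
$$\widehat{\boldsymbol\Phi}\boldsymbol x=a_0\boldsymbol 1+\boldsymbol{\Psi a},\qquad \widehat{\boldsymbol\Phi}\boldsymbol x'=b_0\boldsymbol 1+\boldsymbol{\Psi b}.\tag{6}$$
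The hypothesis reads
$$(\boldsymbol{\Psi a})_{i_r}-(\boldsymbol{\Psi b})_{j_r}=b_0-a_0,\qquad r=0,\dots,2d,\tag{7}$$
where the $i_r$ are distinct and the $j_r$ are distinct. Subtracting the first equation from the others gives $2d$ independent $\mathbb Q$-linear relations among the entries of $\boldsymbol{\Psi a}$ and $\boldsymbol{\Psi b}$. By Lemma 2(ii) of Section 2, $\boldsymbol a$ and $\boldsymbol b$ are dependent over $\mathbb Q$. If both vanish, (7) gives $a_0=b_0$ and we are done. Otherwise, by symmetry, we may assume that $\boldsymbol a\ne\boldsymbol0$ and $\boldsymbol b=\lambda\boldsymbol a$ with $\lambda\in\mathbb Q$.

Let $\boldsymbol g_r=\boldsymbol e_{i_r}-\lambda\boldsymbol e_{j_r}\in\mathbb Q^N$. By (7), every $\boldsymbol g_r-\boldsymbol g_0$ annihilates $\boldsymbol{\Psi a}$. Lemma 2(i) therefore gives
$$\operatorname{rank}\{\boldsymbol g_0,\dots,\boldsymbol g_{2d}\}\le d.\tag{8}$$
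The arcs $i_r\to j_r$ form vertex-disjoint directed paths and cycles. A path with $e$ arcs contributes $e$ to the rank, and a cycle with $e$ arcs contributes at least $e-1$. If $\lambda\neq1$, a loop contributes $1$, so every component contributes at least half its number of arcs. The rank is then at least $(2d+1)/2$, contradicting (8).

Hence $\boldsymbol a=\boldsymbol b$. By (8), some component is a cycle, possibly a loop. Summing (7) around it gives $a_0=b_0$, so $\boldsymbol x=\boldsymbol x'$.

The converse is the cyclic-shift argument, as in [3]. Suppose that a matrix $\boldsymbol\Phi$ with $N\le2K-2$ rows gives uniqueness, and let $\boldsymbol P$ be an $N$-cycle. The solutions of $\boldsymbol{\Phi x}=\boldsymbol{P\Phi x}'$ form a space of dimension at least $2$. Each solution has $\boldsymbol x=\boldsymbol x'$ and hence $\boldsymbol{\Phi x}\in\mathbb R\boldsymbol1$. Since $\boldsymbol\Phi$ is injective, the dimension is at most $1$, a contradiction. □

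**Lemma 1.** *We have $q_0(t_i)\ne0$ for all $i$. Let $\boldsymbol T,\boldsymbol T'$ be integer matrices of equal size, with $N$ columns, at most $n$ rows, and entries of absolute value at most $2^{n^2}$. Every rational solution of $\boldsymbol{T\Phi x}=\boldsymbol T'\boldsymbol{\Phi x}'$ is the value at (5) of a solution of the same system for $\widehat{\boldsymbol\Phi}$, with entries in $\mathbb Q(\tau,Y,Z)$ that are defined at (5).*

*Proof.* We use Kronecker's substitution. Write $\tau=(1+U)/2$. Let $F\in\mathbb Z[U,Y,Z]$ be nonzero, with degree less than $D$ in each variable and length at most $2^D$. At $(\eta,\eta^D,\eta^{D^2})$ its monomials become distinct powers of $\eta$. If $\eta^e$ is the lowest power that occurs, its term has absolute value at least $\eta^e$, and the others total less than $2^D\eta^{e+1}=\eta^e$. So $F$ does not vanish there.

The integer polynomials $Q_{il}=(2^i(i+Z))^nq_l(\hat t_i)$ have degree at most $n^2$ in each variable. Since $n\ge3$, their length is at most $2^n(2^n(n+1))^n\le2^{2n^2}$. Taking $F=Q_{i0}$ proves the first claim.

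With auxiliary unknowns $\boldsymbol w,\boldsymbol w'$, the system becomes
$$Q_{i0}w_i=\sum_lQ_{il}x_l,\qquad Q_{i0}w'_i=\sum_lQ_{il}x'_l,\qquad \boldsymbol{Tw}=\boldsymbol T'\boldsymbol w'.$$
The first two groups have at most $2n$ rows together, each of total length at most $2^{3n^2}$. The last has at most $n$ constant rows, each of total length at most $2^{2n^2}$. Every minor thus has degree at most $2n^3<D$ in each variable and length at most $2^{6n^3+2n^3}=2^D$. A nonzero minor of maximal size therefore stays nonzero at (5), and the rank is unchanged. Cramer's rule with this minor parametrizes both kernels by the same free coordinates, which proves the second claim. □

## 2. NUMBER OF LINEAR RELATIONS AMONG THE SAMPLE VALUES

Let $k$ be a field in which $1,\dots,N$ are distinct. Put $L=k(Y,Z)$ and $E=L((\tau))$, and take $c_i$ as in (4). Let $\boldsymbol\Psi\in E^{N\times d}$ satisfy
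$$\Psi_{il}=(c_i\tau^i)^{o_l}(1+O(\tau))$$
for integers $0<o_1<\dots<o_d$.

**Lemma 2.** *Let $\boldsymbol a,\boldsymbol b\in E^d$.*

*(i) If $\boldsymbol a\ne\boldsymbol0$, the entries of $\boldsymbol{\Psi a}$ satisfy at most $d-1$ independent $k$-linear relations.*

*(ii) If $\boldsymbol a,\boldsymbol b$ are independent over $k$, the $2N$ entries of $\boldsymbol{\Psi a}$ and $\boldsymbol{\Psi b}$ satisfy at most $2d-1$ independent $k$-linear relations.*

*Proof.* We charge relations to the corners of Newton polygons. For nonzero $\boldsymbol p\in E^d$, write its nonzero coordinates as $p_l=\gamma_l\tau^{\nu_l}(1+O(\tau))$ with $\gamma_l\in L^*$. For a real *level* $v$, define
$$s_{\boldsymbol p}(v)=\max_l\frac{v-\nu_l}{o_l},\qquad A_{\boldsymbol p,v}(X)=\sum_{l\text{ attaining the maximum}}\gamma_lX^{o_l},$$
and put $s_{\boldsymbol0}=-\infty$. The function $s_{\boldsymbol p}$ is an increasing piecewise affine bijection of $\mathbb R$ with at most $d-1$ breakpoints. The term $p_l\Psi_{il}$ has order $\nu_l+io_l$ in $\tau$. Hence the coefficient of $\tau^v$ in $(\boldsymbol{\Psi p})_i$ is
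$$A_{\boldsymbol p,v}(c_i)\ \text{ if } i=s_{\boldsymbol p}(v),\qquad 0\ \text{ if } i>s_{\boldsymbol p}(v).\tag{9}$$

For (i), choose a basis of the relations whose first nonzero positions are distinct. If $i$ is such a position and $s_{\boldsymbol a}(v)=i$, then (9) gives $A_{\boldsymbol a,v}(c_i)=0$. So $A_{\boldsymbol a,v}$ is not a monomial, and $v$ is a breakpoint. This proves (i).

For (ii), let $\mathcal P=k\boldsymbol a+k\boldsymbol b$. We proceed in three steps.

*Step 1: adapted bases.* We have $s_{\lambda\boldsymbol p}=s_{\boldsymbol p}$ for $\lambda\in k^*$, and $s_{\boldsymbol p+\boldsymbol q}\le\max(s_{\boldsymbol p},s_{\boldsymbol q})$. Series of different orders are independent, so each $\nu_l$ takes at most two finite values on $\mathcal P$. Thus only finitely many functions $s_{\boldsymbol p}$ arise from nonzero $\boldsymbol p\in\mathcal P$.

Call $v$ *critical* if it is a breakpoint of one of these functions, an isolated point of agreement of two of them, or a point where one of them takes a value in $\{1,\dots,N\}$. The finitely many critical levels divide $\mathbb R$ into open intervals, called *gaps*. On a gap the functions are affine, and any two are equal or strictly ordered.

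A basis $(\boldsymbol p,\boldsymbol q)$ of $\mathcal P$ is *adapted* at $v$ if
$$s_{\lambda\boldsymbol p+\mu\boldsymbol q}(v)=\max\big(s_{\boldsymbol p}(v),s_{\boldsymbol q}(v)\big)\quad\text{for all }\lambda,\mu\in k^*.$$
On a gap, the vectors whose function is not the largest form a proper subspace of $\mathcal P$. If this subspace is zero, every basis is adapted. If it is a line, the adapted bases are those with one vector on it.

For a basis adapted on a gap $G$, write $A_{\boldsymbol p,v}=\alpha X^{o_l}$ and $A_{\boldsymbol q,v}=\beta X^{o_m}$ for $v\in G$, and set
$$\iota(G)=l+m,\qquad W(G)=k\alpha+k\beta\subset L.$$
Neither depends on the adapted basis. Indeed, $1/o_l$ and $1/o_m$ are the slopes of the largest and smallest functions on $G$, in some order. Also, $A_{\lambda\boldsymbol p+\mu\boldsymbol q,v}$ equals $\lambda A_{\boldsymbol p,v}$, $\mu A_{\boldsymbol q,v}$ or their sum. So $W(G)$ is the span of the coefficients of all $A_{\boldsymbol g,v}$ with $\boldsymbol0\ne\boldsymbol g\in\mathcal P$.

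Let $v$ be critical, with the gap $G^-$ below it and $G^+$ above it. Each gap prescribes at most one line, so we can fix a basis adapted on both. By continuity it is adapted at $v$. We abbreviate
$$i=s_{\boldsymbol p}(v),\quad j=s_{\boldsymbol q}(v),\quad A=A_{\boldsymbol p,v},\quad B=A_{\boldsymbol q,v}.$$
The highest term of $A$ is the monomial of $\boldsymbol p$ on $G^-$, and its lowest term is the monomial on $G^+$. The same holds for $B$ and $\boldsymbol q$. The *width* of such a polynomial is the difference between the indices $l$ of these two terms. Let $\delta_v$ be the sum of the widths of $A$ and $B$. Then $\delta_v=\iota(G^-)-\iota(G^+)$, and so
$$\sum_v\delta_v\le2d-2.\tag{10}$$

*Step 2: sorting the relations by level.* Identify the space of relations with
$$\mathcal R=\Big\{(\boldsymbol g_1,\dots,\boldsymbol g_N)\in\mathcal P^N:\ \sum_h(\boldsymbol{\Psi g}_h)_h=0\Big\}.$$
Let $\mathcal R_v$ be the subspace where $s_{\boldsymbol g_h}(v)\le h$ for all $h$, and $\mathcal R_v^+$ the subspace where all these inequalities are strict. As $v$ increases, $\mathcal R_v$ decreases from $\mathcal R$ to zero. It changes only on passing a critical level, where it drops to $\mathcal R_v^+$. With $r_v=\dim(\mathcal R_v/\mathcal R_v^+)$, we get $\dim\mathcal R=\sum_vr_v$.

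For an element of $\mathcal R_v$, write $\boldsymbol g_h=\lambda_h\boldsymbol p+\mu_h\boldsymbol q$. Since the basis is adapted, $\lambda_h=0$ for $h<i$ and $\mu_h=0$ for $h<j$. The element lies in $\mathcal R_v^+$ exactly when $\lambda_i=\mu_j=0$. Here and in the next equation, a term whose index is outside $\{1,\dots,N\}$ is read as zero. By (9),
$$\lambda_iA(c_i)+\mu_jB(c_j)=0.\tag{11}$$
Thus $r_v$ is the dimension of a space of pairs $(\lambda_i,\mu_j)$ that satisfy (11).

If $r_v=2$, then $A(c_i)=B(c_j)=0$ and both widths are positive. Consequently $r_v\le\delta_v$, except when $r_v=1$ and $\delta_v=0$. Call such a $v$ an *excess level*. There $A=\alpha X^{o_l}$ and $B=\beta X^{o_m}$, and both coefficients of a nonzero pair in (11) are nonzero. So $i,j\in\{1,\dots,N\}$ and
$$\beta/\alpha\in k^*\,c_i^{o_l}c_j^{-o_m}.\tag{12}$$

*Step 3: two excess levels cannot be linked.* Suppose that $\dim\mathcal R\ge2d$. By (10), $\sum_v(r_v-\delta_v)\ge2$. If every two consecutive excess levels were separated by a negative term, this sum would be at most $1$. Hence there are excess levels $v'<v''$ with $r_v=\delta_v$ at every critical level between them.

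Order the basis at $v''$ so that $i\ge j$, and call this larger index $i^*$. Let $\mathcal O\subset L$ be the local ring of rational functions defined at $(Y,Z)=(-i^*,-i^*)$. Every $c_h$ with $h\neq i^*$ is a unit of $\mathcal O$. By unique factorization,
$$c_{i^*}^{\,e}\notin\mathcal O\quad\text{for every integer }e\ne0.\tag{13}$$
All the functions $s_{\boldsymbol g}$ are strictly increasing and are at most $i^*$ at $v''$. So the $c_i,c_j$ that occur in (11) at levels below $v''$ are units of $\mathcal O$.

We follow the $\mathcal O$-module $\mathcal OW(G)=\mathcal O\alpha+\mathcal O\beta$ through the gaps from $v'$ to $v''$. Just above $v'$ it has a single generator, because $\beta/\alpha$ is a unit by (12). At an intermediate critical level there are three cases.

- If $r_v=\delta_v=0$, then $\alpha$ and $\beta$ do not change.
- If $r_v=\delta_v=1$, say $A=\alpha^-X^{o_{l+1}}+\alpha^+X^{o_l}$ and $B=\beta X^{o_m}$. A nonzero pair in (11) has $\lambda_i\ne0$, so $A(c_i)\in\mathcal O\beta$. Hence $\mathcal O\alpha^-+\mathcal O\beta=\mathcal O\alpha^++\mathcal O\beta$.
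- If $r_v=\delta_v=2$, then $A$ and $B$ are binomials that vanish at units. Hence $\alpha$ and $\beta$ are multiplied by units.

The module is therefore unchanged, and just below $v''$ it is still of the form $\mathcal O\gamma$. Using the basis at $v''$, write $\alpha=u\gamma$ and $\beta=u'\gamma$. The elements $u,u'$ generate the unit ideal of a local ring, so one of them is a unit. Thus $\alpha/\beta$ or $\beta/\alpha$ lies in $\mathcal O$.

By (12) at $v''$, $\beta/\alpha$ is a unit times $c_{i^*}^{\,e}$, where $e=o_l$ if $i>j$ and $e=o_l-o_m$ if $i=j$. Now (13) forces $i=j$ and $l=m$, so $B=\lambda A$ with $\lambda\in k^*$. The leading terms then cancel in $\boldsymbol q-\lambda\boldsymbol p$, which gives $s_{\boldsymbol q-\lambda\boldsymbol p}(v'')<i$. This is impossible for an adapted basis. □

## 3. UNIQUE SOLUTION IN 2D WITHOUT THE EQUAL-NORM ASSUMPTION

The planar setting of [1] consists of the unit vectors at the angles $2\pi(2^i-1)/(2^N-1)$, $0\le i<N$. Its signal space does not contain the constants, so it needs a separate argument. Theorem 2 of [1] gives the following conclusion under the additional hypothesis $\|\boldsymbol x\|=\|\boldsymbol x'\|$.

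**Theorem 2.** *For the planar exponentially spaced setting with $N\ge4$, any $\boldsymbol x,\boldsymbol x'\in\mathbb R^2$ and any permutation matrix $\boldsymbol P$, the equation $\boldsymbol{\Phi x}=\boldsymbol{P\Phi x}'$ implies $\boldsymbol x=\boldsymbol x'$.*

*Proof.* Rotate the plane so that the vectors are $z_i=\exp(2\pi\mathrm j2^i/(2^N-1))$. Squaring permutes them. Put
$$\Gamma=\sum_i z_i=\sigma+\mathrm j\omega,\quad \rho=|\Gamma|^2,\quad \mu=N-\sigma,\quad \kappa=\sigma\mu-\omega^2,$$
and $V=N\bar\Gamma-\rho=\kappa-\mathrm jN\omega$. For $N=4$, $\Gamma$ is the Gaussian period $(1+\mathrm j\sqrt{15})/2$. With Lemma 3 below, this shows that $\omega>0$ for all $N\ge4$.

Represent a signal by $a\in\mathbb C$, with samples $2\operatorname{Re}(az_i)$. Since $\sum z_i^2=\sum z_i^4=\Gamma$, the first four power sums of the samples are
$$\begin{aligned}
m_1&=2\operatorname{Re}(a\Gamma),& m_3&=2\operatorname{Re}\Big(a^3\sum_i z_i^3\Big)+3|a|^2m_1,\\
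m_2&=2\operatorname{Re}(a^2\Gamma)+2N|a|^2,\quad& m_4&=2\operatorname{Re}(a^4\Gamma)+4|a|^2m_2-2N|a|^4.
\end{aligned}$$
Suppose that $a_+\ne a_-$ have the same unordered samples. Equality of $m_1$ gives $a_\pm=c\pm\mathrm jt\bar\Gamma$ with real $t\ne0$. The difference of the $m_2$ is then $8t\operatorname{Im}(c\bar V)$, so $c=sV$ with real $s$. It follows that
$$|a_\pm|^2=R\mp2st\rho\omega,\qquad R=s^2|V|^2+t^2\rho.$$

If $N=4$, then $\sum z_i^3=-1$, $\rho=4$, $V=-4\Gamma$ and $m_1=28s$. Also $\operatorname{Re}(a_+^3-a_-^3)=\omega t(6t^2-384s^2)$. Hence
$$m_3(a_+)-m_3(a_-)=-12\omega t(t^2+48s^2)\ne0,$$
a contradiction.

If $N\ge5$, put $J=s^2V^2-t^2\bar\Gamma^2$. Then $a_+^4-a_-^4=8\mathrm jstV\bar\Gamma J$ and $m_2=2\operatorname{Re}(\Gamma J)+2NR$. Therefore
$$\begin{aligned}
m_4(a_+)-m_4(a_-)&=-16st\rho\big[\operatorname{Im}(VJ)+\omega(2\operatorname{Re}(\Gamma J)+NR)\big]\\
&=-32st\rho\omega\big[(\mu N^2\omega^2+2\kappa N\omega^2-\mu\kappa^2)s^2+2\kappa\sigma t^2\big].
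\end{aligned}$$
By Lemma 3, $0<\kappa<N\mu$, so the coefficient of $s^2$ in the last bracket exceeds $\kappa N(3\omega^2-\mu^2)>0$. The coefficient of $t^2$ is also positive. Hence $s=0$ and $a_-=-a_+$.

For every $i$ there is now an index $h$ with $\operatorname{Re}(a_+(z_i+z_h))=0$. The $z_i$ have odd order, so $z_i+z_h\ne0$, and this equation gives $z_iz_h=-\bar a_+/a_+$. Thus $2^i+2^h$ is the same modulo $2^N-1$ for all these pairs. The binary expansion of this residue determines $\{i,h\}$, so all $N$ indices belong to one pair. This is impossible. □

**Lemma 3.** *For $N\ge5$, the numbers $\sigma,\mu,\omega,\kappa$ are positive and $\mu^2<3\omega^2$.*

*Proof.* In decreasing order, the angles are $\theta_h=b\pi2^{-h}$, $0\le h<N$, where $b=2^N/(2^N-1)\in(1,32/31]$. We bound $\mu=\sum(1-\cos\theta_h)$ and $\omega=\sum\sin\theta_h$ term by term. For the tails we use $1-\cos\theta\le\theta^2/2$ and $\sin\theta\le\theta$:
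$$1.99+1+0.29+0.07<\mu<2+1.051+0.312+0.082+0.028,$$
$$-0.102+0.998+0.707+0.382+0.195<\omega<1+b\pi/2.$$
So $3.35<\mu<3.5$ and $2.18<\omega<2.7$. This gives $\mu^2<3\omega^2$ and $\sigma>N-3.5$. For $N\ge6$, $\sigma\mu>8>\omega^2$. For $N=5$, direct evaluation gives $\omega<2.22$, so $\sigma\mu>5>\omega^2$. □

## 4. COMPLEXITY OF CONSTRUCTION AND RECOVERY COMPARED TO EARLIER DESIGNS

### 4.1. Earlier designs

Unnikrishnan, Haghighatshoar and Vetterli [2] proved that, for almost every matrix, any $2K$ unlabeled samples suffice. Dokmanić [3] and Tsakiris and Peng [4] extended this to other unknown linear maps, again for generic matrices. Han, Lv and Sun [5] gave deterministic frames built from cube roots of primes. Their entries are irrational, and we know of no polynomial bound on the precision they require.

The work closest to Theorem 1 concerns Reed–Solomon codes, that is, the case $q_l=t^l$ over a finite field. Building on Con, Shpilka and Tamo [6], Con [7] proved that there exist points at which any $2K-1$ unlabeled values suffice. The number $2K-1$ is therefore not new. Zhang et al. [8] obtain smaller fields with random points and $\varepsilon N$ additional samples.

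The deterministic construction of [6, 7] uses a field of size $N^{O(K^2((2K)!)^2)}$ and runs in polynomial time only for $K=O(\log N/\log\log N)$. What Theorem 1 adds is a closed formula of polynomial size for every $K$, valid also for bandlimited signals. Our bit length remains much larger than in the existence result of [7].

For $d=1$, Lemma 2(ii) is the Sidon space property [9], which [6] used for $K=2$. The additive Sidon property of the powers of two plays a similar role in [1, Lemma 3], and we borrowed it for the last step of Theorem 2.

### 4.2. The construction over finite fields

**Corollary 1.** *Let $K\ge2$, $N\ge2K-1$, and let $\ell$ be a prime with $N<\ell\le2N$. In deterministic time polynomial in $N$, one can construct $N$ distinct points in the field of size $\ell^{N^9}$ such that any $2K-1$ unlabeled values at these points determine every polynomial of degree less than $K$.*

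*Proof.* The argument for $\widehat{\boldsymbol\Phi}$ in Theorem 1 holds with $\mathbb F_\ell$ in place of $\mathbb Q$, since every cycle has length less than $\ell$. Multiply row $r$ of $[\boldsymbol S\widehat{\boldsymbol\Phi},-\boldsymbol S'\widehat{\boldsymbol\Phi}]$ by $(i_r+Z)^d(j_r+Z)^d$. All minors then have degree less than $N^3$ in each of $\tau,Y,Z$.

An irreducible polynomial of any given degree over $\mathbb F_\ell$ can be found deterministically in time polynomial in that degree and in $\ell$ [10]. Take $\xi$ of degree $N^9$ and substitute $(\tau,Y,Z)=(\xi,\xi^{N^3},\xi^{N^6})$ in (4). No nonzero polynomial with individual degrees below $N^3$ vanishes under this substitution. So the points are defined and distinct, and the rank is preserved. As in Lemma 1, the kernel is spanned by values of formal solutions, and these satisfy $\boldsymbol x=\boldsymbol x'$. □

By [7, Claim 1.11], this says that the resulting code corrects an arbitrary permutation followed by $N-2K+1$ insertions and deletions. It thus attains the half-Singleton bound.

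### 4.3. Recovery algorithm

The general algorithm of [1] enumerates about $N^K$ partial labelings. For the matrix (3), Lemma 2 lets us use lattice reduction instead. Hsu, Shi and Sun [11] used lattice reduction to find the permutation for a Gaussian matrix and a fixed signal.

**Algorithm 1** Recovery from all $N$ unordered samples

1. If $\boldsymbol y$ is constant, **return** $(y_1,0,\dots,0)$.
2. Compute an LLL-reduced basis, in the Frobenius norm, of
$$\Lambda=\{\boldsymbol T\in\mathbb Z^{N\times N}:\ \boldsymbol{T1}\in\mathbb Z\boldsymbol1,\ \boldsymbol{Ty}\in\operatorname{range}\boldsymbol\Phi\}.$$
3. Choose a basis element $\boldsymbol T$ with $\|\boldsymbol T\|_F\le2^{N^2}$ for which $\boldsymbol w=\boldsymbol{Ty}$ is not constant.
4. Rearrange $\boldsymbol y$ once in the relative order of $\boldsymbol w$ and once in that of $-\boldsymbol w$.
5. For a rearrangement $\tilde{\boldsymbol y}$ that lies in $\operatorname{range}\boldsymbol\Phi$, **return** the solution of $\boldsymbol{\Phi x}=\tilde{\boldsymbol y}$.

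**Theorem 3.** *For the matrix (3), every $\boldsymbol x\in\mathbb Q^K$ and every permutation matrix $\boldsymbol P$, Algorithm 1 recovers $\boldsymbol x$ from $\boldsymbol y=\boldsymbol{P\Phi x}$ in time polynomial in $n$ and the bit length of $\boldsymbol y$.*

*Proof.* Integer kernels and reduced bases are computable in polynomial time [12, 13]. Step 1 is correct by Theorem 1, so assume that $\boldsymbol y$ is not constant.

A reduced basis satisfies $\|b_i\|\le2^{(j-1)/2}\|b_j^*\|$ for $i\le j$, where the $b_j^*$ are its Gram–Schmidt vectors [13, Proposition 1.6]. The matrix $\boldsymbol P^{-1}$ lies in $\Lambda$. If $b_j$ is the last basis element in its expansion, then $\|b_j^*\|\le\sqrt N$. All basis elements in this expansion therefore have norm at most $2^{N^2}$. Since $\boldsymbol P^{-1}\boldsymbol y$ is not constant, one of them qualifies in step 3.

For any qualifying $\boldsymbol T$, write $\boldsymbol{TP\Phi x}=\boldsymbol{\Phi x}'$ and lift this solution by Lemma 1. In the notation (6), $\boldsymbol{TP\Psi a}-\boldsymbol{\Psi b}$ is a constant vector. This gives $N-1\ge2d$ relations, whose coefficients on $\boldsymbol{\Psi b}$ show that they are independent. Since $\boldsymbol y$ is not constant, $\boldsymbol a\ne\boldsymbol0$, and Lemma 2(ii) gives $\boldsymbol b=\lambda\boldsymbol a$ with $\lambda\in\mathbb Q$.

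Evaluating at (5) yields $\boldsymbol w\in\lambda\boldsymbol{\Phi x}+\mathbb Q\boldsymbol1$, and $\lambda\ne0$ because $\boldsymbol w$ is not constant. One rearrangement in step 4 is thus $\boldsymbol{\Phi x}$. By Theorem 1, any rearrangement in the range gives the same $\boldsymbol x$. □

## 5. NOISE ROBUSTNESS OF THE TWO SETTINGS

In the plane, Theorem 3 of [1] bounds the distance between two differently labeled solutions by a quantity asymptotic to $(8/\pi)2^N\epsilon_{\max}$. We remove the dependence on $N$, although our constant comes from compactness and is not explicit. In general dimension the bound is large, and shows only that polynomially many bits of precision suffice.

**Theorem 4.** *Suppose that $\boldsymbol x$ and $\boldsymbol x'$ both satisfy (1) for the same $\boldsymbol y$, each with its own labeling and with noise $\|\boldsymbol\epsilon\|_\infty\le\epsilon_{\max}$.*

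*(i) For the matrix (3), with at least $2K-1$ samples kept, $\|\boldsymbol x-\boldsymbol x'\|\le2^{O(n^{11})}\epsilon_{\max}$.*

*(ii) For the planar setting with $N\ge4$ and all samples kept, $\|\boldsymbol x-\boldsymbol x'\|\le C\epsilon_{\max}$, where $C$ is an absolute constant.*

*Proof.* For (i), retain $2K-1$ samples. The matrix $[\boldsymbol{S\Phi},-\boldsymbol S'\boldsymbol\Phi]$ maps $(\boldsymbol x,\boldsymbol x')$ to a vector with entries at most $2\epsilon_{\max}$ in absolute value. Clear denominators row by row. The multipliers and the resulting integer entries are bounded by some $H=2^{O(n^{10})}$.

The product of the squared nonzero singular values of an integer matrix is a positive integer. Here each singular value is at most $2KH$, so the smallest nonzero one is at least $(2KH)^{-2K}$. Hence $(\boldsymbol x,\boldsymbol x')$ is within $2^{O(n^{11})}\epsilon_{\max}$ of the kernel. By Theorem 1, the kernel consists of pairs with equal components, and (i) follows.

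For (ii), Theorem 2 and the same kernel argument give a finite constant for each $N$. Suppose that no constant works for all $N$. Along a sequence $N\to\infty$, there are then permutations $\boldsymbol P_N$ and vectors $\boldsymbol x_N\ne\boldsymbol x_N'$, the larger of norm $1$, such that
$$\|\boldsymbol{\Phi x}_N-\boldsymbol P_N\boldsymbol{\Phi x}'_N\|_\infty=o(\|\boldsymbol x_N-\boldsymbol x_N'\|).\tag{14}$$
We use the rotated coordinates and the indexing of Lemma 3. The $h$-th sampling vector converges, uniformly in $h$, to the unit vector $\boldsymbol\phi_h$ at angle $\pi2^{-h}$. Passing to a subsequence, assume that $\boldsymbol x_N\to\boldsymbol x=(x_0,x_1)$, that $\boldsymbol x_N'\to\boldsymbol x'$, and that the direction of $\boldsymbol x_N-\boldsymbol x'_N$ converges to a unit vector $\boldsymbol u$.

The sequences $\langle\boldsymbol x,\boldsymbol\phi_h\rangle$ and $\langle\boldsymbol x',\boldsymbol\phi_h\rangle$ converge to $x_0$ and $x_0'$. By (14), their first $N$ terms can be matched with error tending to zero. Hence $x_0=x_0'$. Since neither sequence accumulates elsewhere, every other value occurs equally often in both. The absolutely convergent sums $\sum_h(\langle\boldsymbol x,\boldsymbol\phi_h\rangle-x_0)$ and $\sum_h(\langle\boldsymbol x',\boldsymbol\phi_h\rangle-x_0)$ therefore agree. Their difference is $(x_1-x_1')\sum_h\sin(\pi2^{-h})$. So $\boldsymbol x=\boldsymbol x'$, and this is a unit vector at some angle $\vartheta$.

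If $\langle\boldsymbol x,\boldsymbol\phi_h\rangle$ equals $x_0$ or another term of the sequence, then modulo $2\pi$,
$$2\vartheta-\pi2^{-h}\in\{0\}\cup\{\pi2^{-g}:g\ge0\}.$$
The left side approaches $2\vartheta$ from below, whereas the set on the right accumulates only at $0$ and only from above. So this happens for only finitely many $h$.

For every other $h$, the value $\langle\boldsymbol x,\boldsymbol\phi_h\rangle$ is at positive distance from all the other terms. Thus $\boldsymbol P_N$ fixes $h$ for large $N$, and (14) gives $\langle\boldsymbol u,\boldsymbol\phi_h\rangle=0$. Two such indices force $\boldsymbol u=\boldsymbol0$, a contradiction. □
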